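# Sharp stepsize thresholds for the negative curvature missed by a cyclic block gradient method with Armijo linesearch

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limit points of the cyclic block gradient projection method with Armijo linesearch are known to be stationary. We study how far this can be strengthened toward second order stationarity once a null set of starting points is discarded. We consider unconstrained $C^2$ problems with $n$ variables, $m$ blocks, block Lipschitz constant $L$ and a fixed bound, at least $3L$, on the coupling between blocks. The method uses the Euclidean metric, a constant stepsize $\sigma$, an Armijo constant $\beta$ and a fixed number of inner iterations. For $m\ge3$ and large $n\ge 2m$, the worst-case total negative curvature of a stationary point that locally attracts a set of positive measure is zero if $\sigma L\le2(1-\beta)$, of exact order $m$ if $2(1-\beta)<\sigma L<2$, and of exact order $n$ if $\sigma L>2$.

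## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad x=(x_1,\dots,x_m),\quad x_i\in\mathbb R^{n_i},$$

with $f$ of class $C^2$, and the cyclic block method of Bonettini, Prato and Rebegoldi [2], which extends that of [1]. With the Euclidean metric, this method visits the blocks in order and applies to each of them finitely many steps

$$x_i\leftarrow x_i-\lambda\sigma\nabla_i f(x),$$

where $\sigma>0$ is a free stepsize and $\lambda\in(0,1]$ is found by Armijo backtracking.

The main theorem of [2] states that every limit point is stationary. It allows separable convex constraints and very general metrics, and it does not require $\sigma$ to be small. Since a saddle point is a fixed point of the method, second order stationarity cannot hold for all starting points. One may hope that it holds for almost all of them.

Several results support this hope. Without a linesearch, cyclic block gradient descent converges to a strict saddle only from a null set, provided that $\sigma L<1$, where $L$ is the block Lipschitz constant [5]; see also [10], and [3] for random coordinates. For one block, the range $\sigma L<2$ is treated in [9] under a nondegeneracy assumption, and prescribed variable stepsizes are treated in [7]. The closest result with a linesearch is due to Muşat and Boumal [6]. They prove saddle avoidance for one block and almost every $\sigma$, using a modified Armijo rule that stops resetting the trial step when the gradient is small. The counterexamples in [6, 9] rely on an iteration map that is singular on a set of positive measure.

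Here we quantify the failure of second order stationarity for the block method. The *total negative curvature* of a point is the sum of the moduli of the negative eigenvalues of its Hessian. Let $\Gamma(n,m)$ be its worst-case value at stationary points that locally attract a set of positive measure (Definition 1). The parameters of the method, $L$, and a bound $\Lambda\ge3L$ on the coupling between blocks are kept fixed. For $m\ge3$ and large $n\ge2m$, we obtain the following classification, where $\beta$ is the Armijo constant.

| Stepsize | $\Gamma(n,m)$ |
|---|---|
| $\sigma L\le 2(1-\beta)$ | $0$ |
| $2(1-\beta)<\sigma L<2$ | $\Theta(m)$, uniformly in $n$ |
| $\sigma L>2$ | $\Theta(n)$ |

In the first range the linesearch never backtracks, and the result is a modest extension of [5]. The other two ranges rest on three results.

- For $\sigma L<2$, the number of steplengths available to the linesearch limits the negative curvature (Theorem 1).
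- For every $\sigma L>2(1-\beta)$, two blocks suffice for an open set to be attracted by a nondegenerate saddle with $n-3$ negative eigenvalues. This persists under small perturbations of the Hessian and of the parameters (Theorem 2).
- For every $\sigma L>2$ and $m\ge3$, there are quadratic saddles with total negative curvature of order $n$ that attract a Gaussian starting point with probability at least $1-4e^{-cn}$ (Theorem 3).

The upper bound combines two known ideas. One is the growth of an indefinite quadratic form, used for block descent in [5] and for Lyapunov exponents in [12]. The other is the volume counting behind the data rate theorems of control theory [8, 11]. Lemma 1 is an instance of classical deadbeat pole placement.

Section 2 fixes the setting and proves the upper bound. Sections 3 and 4 contain the two constructions, and the classification follows at the end of Section 4. Section 5 lists the cases that remain open.

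## 2 Trapping points and negative curvature

Let $P_i$ be the orthogonal projector onto the $i$-th block. For a symmetric matrix $A$, we write $A_{ii}$ for its diagonal blocks, $A_<$ for its strictly block lower triangular part, and $\operatorname{neg}(A)$ for the sum of the moduli of its negative eigenvalues. Norms are Euclidean or spectral unless stated otherwise.

The following scheme is Algorithm 2 of [2] with no constraints, the Euclidean metric and constant parameters.

> **Algorithm 1.** Choose $\sigma>0$, $\beta,\delta\in(0,1)$, an integer $N\ge1$ and $x=x^{(0)}$.
>
> For $k=0,1,2,\dots$ perform the following *sweep*.
>
> 1. For $i=1,\dots,m$, repeat $N$ times:
>    - find the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ with $f(x-\lambda\sigma P_i\nabla f(x))\le f(x)-\beta\lambda\sigma\|\nabla_if(x)\|^2$;
>    - replace $x$ by $x-\lambda\sigma P_i\nabla f(x)$.
> 2. Set $x^{(k+1)}=x$.

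Throughout, $\theta=2(1-\beta)\in(0,2)$. By Taylor's formula, the Armijo test is equivalent to

$$\lambda\sigma\,\nabla_if(x)^TH\,\nabla_if(x)\le\theta\|\nabla_if(x)\|^2,\tag{1}$$

where $H$ is a weighted average of $\nabla^2_{ii}f$ over the trial segment. Running the algorithm on $f$ with stepsize $\sigma$ is the same as running it on $\sigma f$ with stepsize $1$.

**Definition 1.** Fix $L>0$ and $\Lambda\ge3L$. Let $\mathcal F$ be the class of $C^2$ functions satisfying

$$\|\nabla^2_{ii}f(x)\|\le L,\qquad \|(\nabla^2f(x))_<\|\le\Lambda\qquad\text{for all }x\text{ and }i.$$

A stationary point $\bar x$ is *trapping* if, for every neighborhood $U$ of $\bar x$, the set of starting points for which $\{x^{(k)}\}$ lies in $U$ and converges to $\bar x$ is not Lebesgue null. We denote by $\Gamma(n,m)$ the supremum of $\operatorname{neg}(\nabla^2f(\bar x))$ over all partitions of $n$ variables into $m$ blocks, all $f\in\mathcal F$ and all trapping points $\bar x$ of $f$.

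For $f\in\mathcal F$, (1) shows that the linesearch returns one of $1,\delta,\dots,\delta^{K-1}$, where

$$K=1+\min\{j\ge0:\ \sigma\delta^jL\le\theta\}.$$

Hence every sweep applies one of $K^{mN}$ maps $\Phi_a$ of class $C^1$, where $a$ lists the steplengths. When $\sigma L<2$ we put

$$c_*=\frac{2/\sigma-L}{\big(\sigma^{-1}\delta^{1-K}+\sqrt N\Lambda\big)^2}>0.$$

**Proposition 1.** *Let $f\in\mathcal F$ and $\sigma L<2$. Let $\bar x$ be stationary, and set $A=\nabla^2f(\bar x)$, $M_a=D\Phi_a(\bar x)$ and $Q(v)=-v^TAv$. Then*

$$Q(M_av)\ge Q(v)+c_*\|Av\|^2\qquad\text{for all }v\text{ and }a.$$

*Proof.* The matrix $M_a$ performs $mN$ steps $y\mapsto y+d$, with $d=-tP_iAy$ and $\sigma\delta^{K-1}\le t\le\sigma$. Each step satisfies

$$Q(y+d)-Q(y)=\frac2t\|d\|^2-d^TAd\ge(2/\sigma-L)\|d\|^2.$$

Let $\Sigma^2$ be the sum of the $\|d\|^2$ over the sweep, and let $\Delta=M_av-v$. Then $\|\Delta\|\le\sqrt N\,\Sigma$. The first step on block $i$ equals $-tP_i(Av+A_<\Delta)$, so $\|Av+A_<\Delta\|\le\sigma^{-1}\delta^{1-K}\Sigma$. Thus $\|Av\|\le(\sigma^{-1}\delta^{1-K}+\sqrt N\Lambda)\Sigma$, which gives the claim. ∎

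We now turn this growth into an expansion of volume and compare it with the number of possible sweeps.

**Theorem 1.** *Let $f\in\mathcal F$ and $\sigma L<2$. Let $\bar x$ be a stationary point whose Hessian has negative eigenvalues $-\gamma_1,\dots,-\gamma_\nu$, and suppose that*

$$\sum_{j=1}^\nu\log(1+c_*\gamma_j)>2mN\log K.\tag{2}$$

*Then there is an open ball $U$ centered at $\bar x$ such that the starting points with $x^{(k)}\in U$ for all $k$ form a null set. In particular, $\bar x$ is not trapping.*

*Proof.* We keep the notation of Proposition 1 and order $\gamma_1\le\dots\le\gamma_\nu$. Choose $c'\in(0,c_*)$ with $\mathcal P:=\prod_j(1+c'\gamma_j)>K^{2mN}$.

*An invariant cone.* For $0<\eta<\gamma_1$, let $Q_\eta(v)=Q(v)-\eta\|v\|^2$. If $Q_\eta(v)\ge0$, then $\|Av\|^2\ge\gamma_1Q(v)\ge\gamma_1\eta\|v\|^2$. Since $M_a-I$ vanishes on $\ker A$, there is a constant $C$, independent of $\eta$, such that these vectors satisfy

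$$\eta\big(\|M_av\|^2-\|v\|^2\big)\le C\eta\|Av\|\|v\|\le C\sqrt{\eta/\gamma_1}\,\|Av\|^2.$$

Fix $\eta$ with $C\sqrt{\eta/\gamma_1}<c_*-c'$. By Proposition 1, the implication

$$v\ne0,\quad Q_\eta(v)\ge0\quad\Longrightarrow\quad Q_\eta(Mv)>Q_\eta(v)+c'\|Av\|^2\tag{3}$$

holds for $M=M_a$. By compactness of the unit sphere, it holds for all $M$ within some distance $\varepsilon_0>0$ of one of the $M_a$.

Choose $U$ so that $\|D\Phi_a-M_a\|\le\varepsilon_0$ on $U$ for every $a$. Since $U$ is convex, for $x,y\in U$ we also have $\Phi_a(x)-\Phi_a(y)=M(x-y)$ with a matrix $M$ satisfying (3).

*Expansion of volume.* For $Y\in\mathbb R^{n\times\nu}$, put $G(Y)=-Y^T(A+\eta I)Y$. If $G(Y)\succ0$, then (3) gives

$$G(MY)\succeq G(Y)+c'Y^TA^2Y.$$

Every $v$ orthogonal to the eigenvectors associated with $-\gamma_1,\dots,-\gamma_{j-1}$ satisfies $\|Av\|^2\ge\gamma_jQ_\eta(v)$. By the Courant–Fischer theorem, the $j$-th smallest eigenvalue of $G(Y)^{-1}Y^TA^2Y$ is therefore at least $\gamma_j$. Hence

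$$G(MY)\succ0,\qquad\det G(MY)\ge\mathcal P\det G(Y).\tag{4}$$

*Counting.* Let $V$ be the negative eigenspace of $A$, and let $\Pi$ be the orthogonal projector onto it. The form $Q_\eta$ is positive definite on $V$, and $Q_\eta(v)\le\gamma_\nu\|\Pi v\|^2$ for every $v$.

Fix $a_1,\dots,a_k$. Let $X$ be the open set of points of $U$ whose successive images under $\Phi_{a_1},\dots,\Phi_{a_k}$ all lie in $U$. Consider $\Pi\circ\Phi_{a_k}\circ\dots\circ\Phi_{a_1}$ on a slice $X\cap(x+V)$. This map is injective, because by (3) the difference of two distinct orbits keeps $Q_\eta>0$. By (4) and the inequality $G(Y)\preceq\gamma_\nu(\Pi Y)^T\Pi Y$, the modulus of its Jacobian determinant is at least

$$\big((\gamma_1-\eta)/\gamma_\nu\big)^{\nu/2}\,\mathcal P^{k/2}.$$

Its image lies in the bounded set $\Pi U$. The change of variables formula and Fubini's theorem give $\operatorname{vol}(X)\le C'\mathcal P^{-k/2}$, with $C'$ independent of $k$ and of the $a_j$.

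The starting points in the statement are covered by $K^{mNk}$ such sets, and $K^{mNk}\mathcal P^{-k/2}\to0$. ∎

The passage to a global statement follows [5, 6].

**Corollary 1.** *Fix $f\in\mathcal F$, $\beta$, $\delta$ and $N$. For every $\sigma<1/L$ and almost every $\sigma<2/L$, the starting points from which Algorithm 1 converges to a stationary point satisfying (2) form a null set.*

*Proof.* An inner step with $\lambda=\delta^j$ has Jacobian determinant $\det(I-\sigma\delta^j\nabla^2_{ii}f(x))$, which never vanishes if $\sigma L<1$. For fixed $x$, these determinants vanish for only countably many $\sigma$. By Fubini's theorem, for almost every $\sigma$ they are nonzero almost everywhere. In both cases, the inverse function theorem shows that preimages of null sets under the $\Phi_a$ are null.

Countably many of the balls from Theorem 1 cover all stationary points satisfying (2). A sequence converging to such a point has an iterate in one of the corresponding null sets. Its starting point therefore lies in a countable union of null sets. ∎

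## 3 Saddle points stabilized by backtracking

We now show that a saddle can be trapping as soon as $K\ge2$. In the example, the linesearch backtracks only in rare sweeps. Each of these displaces all the unstable coordinates, and their timing keeps those coordinates under control. The first lemma describes this mechanism in continuous time.

Fix $\nu\ge1$, and let $J=\operatorname{diag}(1,\dots,\nu)$ and $\mathbf 1=(1,\dots,1)^T$.

**Lemma 1.** *There exist an affine function $Z(\phi)=\zeta-\ell^T\phi$ on $\mathbb R^\nu$, a number $T>0$, a compact set $\mathcal B$ with nonempty interior and a continuous function $t_*:\mathcal B\to(0,T+1)$ such that:*

1. *$\sum_j\ell_j/j>0$;*
2. *for $\phi\in\mathcal B$, the value $Z(e^{tJ}\phi)$ is positive for $0\le t<t_*(\phi)$ and negative for $t_*(\phi)<t\le T+1$;*
3. *the map $\mathcal R(\phi)=e^{t_*(\phi)J}\phi-\mathbf 1$ sends $\mathcal B$ into its interior.*

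*Proof.* Put $a=e^{-T}$, and define

$$\pi(y)=y\prod_{i=1}^{\nu-1}(y-a^i)=\sum_{j=1}^\nu\pi_jy^j,\qquad \ell_j=\frac{\pi_j(1-a^j)}j,\qquad\bar\phi_j=\frac{a^j}{1-a^j}.$$

As $T\to\infty$, the sum in part 1 tends to $1/\nu^2$. Fix $T$ for which it is positive, and set $\zeta=\ell^T(\bar\phi+\mathbf 1)$. Then $e^{TJ}\bar\phi=\bar\phi+\mathbf 1$ and

$$\frac{d}{dt}Z(e^{tJ}\bar\phi)=-\pi(ae^t)<0\qquad(t>0).$$

The implicit function theorem gives a smooth $t_*$ near $\bar\phi$ that satisfies part 2, with $t_*(\bar\phi)=T$ and $\mathcal R(\bar\phi)=\bar\phi$. Writing $F=J(\bar\phi+\mathbf 1)$, we have

$$D\mathcal R(\bar\phi)=\Big(I-\frac{F\ell^T}{\ell^TF}\Big)e^{TJ}.$$

The vectors $F^{(i)}=e^{-iTJ}F$, $1\le i\le\nu$, form a basis by the Vandermonde determinant, and $\ell^TF^{(i)}=\pi(a^i)=0$ for $1\le i<\nu$. Hence $D\mathcal R(\bar\phi)$ maps $F^{(1)}$ to $0$ and $F^{(i)}$ to $F^{(i-1)}$ for $i\ge2$. Being nilpotent, it is a strict contraction in a suitable norm. Take for $\mathcal B$ a small closed ball in that norm, centered at $\bar\phi$. ∎

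Until Theorem 2 we take $\sigma=1$. Fix $\tau>0$ with $Z>5\tau$ on $\mathcal B$. If $\theta\ne1$, fix $c\in(0,\min\{\theta,2-\theta\})$. If $\theta=1$, put $c=1$.

The variables are $r,s,w\in\mathbb R$ and $u\in\mathbb R^\nu$. The first block is $(s,w)$ and the second is $(r,u)$. For $\varepsilon>0$, let $A_\varepsilon$ be the Hessian of

$$\frac12\Big(\varepsilon r^2+a_ss^2-\sum_jp_ju_j^2+a_ww^2\Big)+\varepsilon b_1rs+\varepsilon s\,b_2^Tu+\varepsilon w\,b_3^Tu+\varepsilon^3b_4rw,$$

where

$$a_w=c-\varepsilon,\qquad a_s=\theta+\varepsilon^4\tau^2(\theta-a_w).$$

The numbers $p_j>0$ and the couplings $b_1,b_4\in\mathbb R$, $b_2,b_3\in\mathbb R^\nu$ will be chosen independently of $\varepsilon$.

In the order $(r,s,u,w)$, let $S=\operatorname{diag}(1,\varepsilon,\varepsilon^2I,\varepsilon^3)$. We follow the scaled gradient $g=S^{-1}\nabla f(x)=(g_r,g_s,g_u,g_w)$. For the quadratic above, a step on block $i$ replaces $g$ by $g-\lambda\tilde A_\varepsilon P_ig$, where

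$$\tilde A_\varepsilon=S^{-1}A_\varepsilon S\ \longrightarrow\ \tilde A_0=\begin{pmatrix}0&0&0&0\\ b_1&\theta&0&0\\0&b_2&-\operatorname{diag}(p_j)&0\\ b_4&0&b_3^T&c\end{pmatrix}\qquad(\varepsilon\to0).$$

On the first block,

$$\nabla_1f^T\big(\theta I-(A_\varepsilon)_{11}\big)\nabla_1f=\varepsilon^6(\theta-a_w)(g_w^2-\tau^2g_s^2).\tag{5}$$

By (1), the unit step is accepted exactly when $|g_w|\ge\tau|g_s|$. The next definition allows for ties in this test and for perturbations.

**Definition 2.** Let $\varepsilon,\eta\ge0$. An *$(\varepsilon,\eta)$-orbit* is a sequence of vectors, indexed by the inner steps of Algorithm 1, in which each step on block $i$ satisfies

$$\|g^+-(g-\lambda\tilde A_\varepsilon P_ig)\|\le\eta\|g\|.$$

On the second block, $\lambda=1$. On the first, either $\lambda=1$ and $g_w^2-\tau^2g_s^2\ge-\eta\|g\|^2$, or $\lambda=\delta$ and $g_w^2-\tau^2g_s^2\le\eta\|g\|^2$.

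Along a $(0,0)$-orbit, the $N$ steps on the first block multiply $g_s$ by $\hat q=\prod(1-\lambda\theta)$ and $g_w$ by $\hat\rho=\prod(1-\lambda c)$. Put

$$q=(1-\theta)^N,\qquad\rho=(1-c)^N.$$

Either $|q|<\rho<1$, or $q=\rho=0$. We call a sweep *free* if $(\hat q,\hat\rho)=(q,\rho)$.

**Lemma 2.** *There exist $\tau'\in[0,\tau)$ and $q',\rho'\in(-1,1)$, with $q'\ne q$, that have the following property. Call a sweep a* kick *if $(\hat q,\hat\rho)=(q',\rho')$. A sweep of a $(0,0)$-orbit that starts with $|g_w|>\tau'|g_s|$ is free or a kick. Such a sweep is free if $|g_w|>\tau|g_s|$, and it is a kick if $|g_w|<\tau|g_s|$.*

*Proof.* Let $\theta\neq1$. Then $|1-\theta|<1-c$, and consequently $|1-\delta\theta|<1-\delta c$. The inequality $|g_w|>\tau|g_s|$ forces a unit step and is preserved by it. With $\tau'=\tau|1-\delta\theta|/(1-\delta c)$, the same inequality holds after a step $\lambda=\delta$ from $|g_w|>\tau'|g_s|$. It also holds after a unit step from $|g_w|=\tau|g_s|\ne0$. So only the first of the $N$ steps can be shortened, and we take

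$$q'=(1-\delta\theta)(1-\theta)^{N-1},\qquad\rho'=(1-\delta c)(1-c)^{N-1}.$$

If $\theta=1$, any unit step makes both products zero, while a shortened step preserves the ratio of $g_w$ to $g_s$. We take $\tau'=0$ and $q'=\rho'=(1-\delta)^N$. ∎

The coordinate $g_r$ is constant along $(0,0)$-orbits, so we work in the hyperplane $g_r=1$.

**Proposition 2.** *One can choose $p_j\in(0,\theta)$, the couplings $b_1,\dots,b_4$, an integer $k_0$ and a compact set $\mathcal K\subset\{g_r=1\}$ with nonempty relative interior $\mathcal K^\circ$, so that every $(0,0)$-orbit starting in $\mathcal K$ lies in $\mathcal K^\circ$ at the end of one of its first $k_0$ sweeps.*

*Proof.* Let $h>0$ be small, and set $\mu_j=e^{jh}$ and $p_j=\mu_j^{1/N}-1$. Below, $o(1)$ refers to $h\to0$ and is uniform over the orbits considered.

*The sweep.* The steps on the first block add $-b_2(1-\hat q)g_s/\theta$ to $g_u$. Those on the second block multiply $g_{u,j}$ by $\mu_j$. A full sweep is therefore

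$$g_s^+=\hat qg_s+B_1,\qquad g_{u,j}^+=\mu_jg_{u,j}+B_{2,j}(1-\hat q)g_s,\qquad g_w^+=\hat\rho g_w+B_4-B_3^Tg_u^+,$$

where

$$B_1=-Nb_1,\qquad B_{2,j}=-\frac{\mu_jb_{2,j}}\theta,\qquad B_{3,j}=\frac{(\mu_j-1)b_{3,j}}{p_j\mu_j},\qquad B_4=-Nb_4.$$

We may thus prescribe $B_1,\dots,B_4$ freely. With $D=q'-q$, choose

$$B_1=1-q,\qquad B_{2,j}=\frac{\mu_j-q}{(\mu_j-1)D},\qquad B_{3,j}=\ell_j\Big(1-\frac\rho{\mu_j}\Big),\qquad B_4=(1-\rho)(\tau+\zeta)+B_3^Tv,$$

where $v_j=-B_{2,j}(1-q)/(\mu_j-1)$. Put

$$\kappa_j=\frac{1-q}{(\mu_j-1)D},\qquad\kappa=\sum_jB_{3,j}\kappa_j,$$

and introduce the affine coordinates

$$\xi=g_s-1,\qquad\phi_j=g_{u,j}-v_j+\kappa_j\xi,\qquad R=g_w-\tau-Z(\phi).$$

Let $\chi=0$ for a free sweep and $\chi=1$ for a kick. Using $B_{2,j}-\kappa_j=1/D$ and $B_{2,j}-q/D=\mu_j\kappa_j$, we obtain

$$\begin{aligned}\xi^+&=q\xi+\chi Dg_s,\\ \phi^+&=e^{hJ}\phi-\chi g_s\mathbf 1,\\ R^+-\kappa\xi^+&=\hat\rho g_w-\rho\big(\tau+Z(e^{-hJ}\phi^+)\big).\end{aligned}\tag{6}$$

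For a free sweep, the last line reduces to $R^+=\rho R+\kappa\xi^+$. Define

$$\mathcal K=\Big\{\tfrac12\le\xi/D\le2,\quad\phi\in\mathcal B,\quad|R-\kappa\xi|\le W\Big\},\qquad W=1+2\tau+\max_{\mathcal B}Z.$$

*The free motion.* Start at $(\xi^0,\phi^0,R^0)\in\mathcal K$. After $k$ free sweeps,

$$\xi=q^k\xi^0,\qquad\phi=e^{khJ}\phi^0,\qquad R=\rho^k(R^0-\kappa\xi^0)+\kappa\xi^0\sum_{i=0}^k\rho^{k-i}q^i.$$

The sum lies between two positive constant multiples of $\rho^k$, with the convention $0^0=1$. By Lemma 1(1),

$$hD\kappa\longrightarrow(1-q)(1-\rho)\sum_j\ell_j/j>0.$$

Hence, for small $h$ and a constant $C$,

$$0\le R\le C\rho^k/h,\qquad|g_s|\le1+2|D|\le5.$$

If $k\le h^{-1/2}$, then $\phi=\phi^0+o(1)$. Thus $g_w\ge\tau+Z(\phi)>5\tau\ge\tau|g_s|$, and the next sweep is free. If $k>h^{-1/2}$, then

$$g_s=1+o(1),\qquad g_w=\tau+Z(e^{khJ}\phi^0)+o(1).\tag{7}$$

*The first kick.* Write $t_*=t_*(\phi^0)$ and fix a small $\omega>0$. By Lemma 1(2) and compactness, the following bounds on $Z(e^{tJ}\phi^0)$ hold uniformly over $\mathcal B$:

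- it has a positive lower bound for $0\le t\le t_*-\omega$;
- it exceeds $-(\tau-\tau')/2$ for $0\le t\le t_*+2\omega$;
- it has a negative upper bound for $t_*+\omega\le t\le t_*+2\omega$.

For small $h$, (7) and Lemma 2 imply that some sweep is not free, that the first such sweep is a kick, and that its index satisfies $|kh-t_*|\le2\omega$. Since $\omega$ is arbitrary, $kh=t_*+o(1)$. So $g_w=\tau+o(1)$ just before the kick, and (6) gives

$$\xi^+/D=1+o(1),\qquad\phi^+=\mathcal R(\phi^0)+o(1),\qquad|R^+-\kappa\xi^+|\le W-1+o(1).$$

The set $\mathcal R(\mathcal B)$ is a compact subset of the interior of $\mathcal B$, so this point belongs to $\mathcal K^\circ$ when $h$ is small. Fix such an $h$ with $p_\nu<\theta$, and take $k_0=\lceil(T+1)/h\rceil+1$. ∎

It remains to pass from the triangular matrix $\tilde A_0$ to actual objective functions.

**Theorem 2.** *Let $\beta,\delta\in(0,1)$, $N\ge1$, $\nu\ge1$ and $\sigma L>2(1-\beta)$. Split $\mathbb R^{\nu+3}$ into two blocks of sizes $2$ and $\nu+1$. There is a symmetric matrix $A$ with $\|A\|<L$, three positive eigenvalues and $\nu$ negative eigenvalues, for which the following holds.*

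*Let $f$ be $C^2$, with $\nabla f(\bar x)=0$ and $\nabla^2f(\bar x)$ sufficiently close to $A$. Run Algorithm 1 with parameters sufficiently close to $(\sigma,\beta,\delta)$. Then every neighborhood of $\bar x$ contains a nonempty open set of starting points whose iterates stay in that neighborhood and converge R-linearly to $\bar x$.*

*Proof.* We may assume that $\sigma=1$. Take the data of Proposition 2.

We use the following observation twice. Fix $\varepsilon\ge0$ and an open set $O$. If all $(\varepsilon,0)$-orbits from $\mathcal K$ lie in $O$ at the end of one of their first $k_0$ sweeps, then so do all $(\varepsilon,\eta)$-orbits from $\mathcal K$, for some $\eta>0$. Indeed, counterexamples with $\eta\to0$ would be bounded during these sweeps. A subsequence would have the same steplengths and converge to a counterexample with $\eta=0$.

First apply this with $\varepsilon=0$ and the open cone

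$$O=\{g:\ g_r>0,\ g/g_r\in\mathcal K^\circ\}.$$

For small $\varepsilon>0$, every $(\varepsilon,0)$-orbit is a $(0,\eta)$-orbit. If it starts in $\mathcal K$, it therefore reaches $O$ after some number $k\in[1,k_0]$ of sweeps. The first row of $\tilde A_\varepsilon$ is $(\varepsilon,\varepsilon^2b_1,0,\varepsilon^6b_4)$, so at that time

$$g_r=1-kN\varepsilon+O(\varepsilon^2)<1-\varepsilon/2.$$

Fix such an $\varepsilon$ and put $A=A_\varepsilon$. By taking $\varepsilon$ small, we also ensure that

$$\|A\|<L,\qquad\delta A_{11}\prec\theta I,\qquad A_{22}\prec\theta I.\tag{8}$$

The submatrix of $A_\varepsilon$ on $(s,u,w)$ tends to $\operatorname{diag}(\theta,-p_1,\dots,-p_\nu,c)$, and its Schur complement is $\varepsilon+O(\varepsilon^2)>0$. This gives the stated inertia.

Apply the observation again, with this $\varepsilon$ and the set $O\cap\{g_r<1-\varepsilon/2\}$. Since Definition 2 is invariant under scaling, we obtain $\eta>0$ with the following property. For every $\alpha>0$, each $(\varepsilon,\eta)$-orbit from $\alpha\mathcal K$ reaches some $\alpha'\mathcal K$, with $0<\alpha'<(1-\varepsilon/2)\alpha$, at the end of one of its first $k_0$ sweeps.

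Now let the parameters be close to $(1,\beta,\delta)$, and let $\nabla^2f$ be close to $A$ on a small ball $U$ around $\bar x$. Suppose that the iterates and trial points lie in $U$. By (1) and (8), the linesearch never backtracks on the second block, and backtracks at most once per step on the first. Each gradient increment is an averaged Hessian applied to the step. Together with (1) and (5), this shows that the vectors $S^{-1}\nabla f(x)$ form an $(\varepsilon,\eta)$-orbit.

Between a visit to $\alpha\mathcal K$ and the next return, the iterates and trial points move by at most $C\alpha$, for a constant $C$. These bounds sum to at most $2C\alpha/\varepsilon$. By induction on the returns, the iterates never leave $U$ if $x^{(0)}$ is close enough to $\bar x$ and $S^{-1}\nabla f(x^{(0)})\in O$. Their gradients then tend to zero R-linearly. So does $x^{(k)}-\bar x$, because $\nabla^2f$ is close to the invertible matrix $A$ on $U$.

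Finally, $\nabla f$ is a local diffeomorphism at $\bar x$, so these starting points form a nonempty open set. ∎

*Remark.* The negative eigenvalues in Theorem 2 are small, and their size depends on $\nu$. For $\sigma L<2$, Theorem 1 shows that their sum must stay bounded as $\nu$ grows. With one block there is no quadratic example, since every step enlarges the component along a negative eigenvector.

## 4 Saddle points stabilized by long steps

The Armijo test only examines the curvature along the current block gradient. When $\sigma L>2$, it can accept steps that are too long in other directions, and Proposition 1 no longer applies. We first show that such steps can make a saddle linearly stable. Put $m_0=2$ if $N$ is even and $m_0=3$ if $N$ is odd.

**Lemma 3.** *Let $L>2$. There is a symmetric matrix $B$ of order $m_0$, with diagonal entries in $(0,L)$, with $\|B_<\|\le5$ and with an eigenvalue at most $-1/3$, that has the following property. The linear map $M$ performing $N$ unit gradient steps on each coordinate of $\frac12y^TBy$ in turn has spectral radius less than $1$.*

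*Proof.* If $B_{ii}=a>0$, then $N$ unit steps change $y_i$ by $-(\omega/a)(By)_i$, where $\omega=1-(1-a)^N$. Let $t>0$ be small.

For even $N$, take

$$B=\begin{pmatrix}2+t&2\\2&1\end{pmatrix}.$$

Each sweep ends on the line $y_2=-2y_1$. The eigenvalues of $M$ are therefore $0$ and

$$1-\big((1+t)^N-1\big)\frac{2-t}{2+t}\in(0,1).$$

For $N=1$, take $B$ equal to

$$\hat B=\begin{pmatrix}2+2t&3&5/2\\3&2-3t&3\\5/2&3&2\end{pmatrix}.$$

The characteristic polynomial of $M$ is

$$\psi(z)=\det\begin{pmatrix}z+1+2t&3&5/2\\3z&z+1-3t&3\\5z/2&3z&z+1\end{pmatrix}=z^3+d_2z^2+d_1z+d_0,$$

with

$$d_2=\tfrac54-t,\qquad d_1=\tfrac54-\tfrac54t-6t^2,\qquad d_0=1-t-6t^2.$$

By the Schur–Cohn criterion [4], all roots of a real monic cubic lie in the open unit disc if $\psi(1)>0$, $\psi(-1)<0$ and $|d_1-d_0d_2|<1-d_0^2$. These conditions hold for small $t$, because

$$\psi(1)=\tfrac92+O(t),\quad\psi(-1)=-\tfrac34t,\quad d_1-d_0d_2=t+O(t^2),\quad1-d_0^2=2t+O(t^2).$$

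For general odd $N$, put $\omega_i=\hat B_{ii}$, $a_i=1+(\omega_i-1)^{1/N}$ and $E=\operatorname{diag}(\sqrt{a_i/\omega_i})$, and take $B=E\hat BE$. In the coordinates $Ey$, performing $N$ steps for $B$ is the same as performing one step for $\hat B$. The two sweep matrices are thus similar, and $E\to I$ as $t\to0$.

At $t=0$, the vectors $(1,-1)$ and $(1,0,-1)$ have Rayleigh quotient $-1/2$ in the respective cases, and $B_<$ has Frobenius norm less than $5$. The remaining claims follow by continuity. ∎

We now add many slowly decaying coordinates of small curvature, which make the linesearch accept every step.

**Theorem 3.** *Let $\beta,\delta\in(0,1)$, $N\ge1$ and $\sigma L>2$. There are $c_1>0$, $n_0$ and an open interval $\mathcal I\ni\sigma$ with the following property. For all $m\ge m_0$ and $n\ge\max\{2m,n_0\}$, there are a partition into $m$ blocks and a nondegenerate quadratic $f(x)=\frac12x^TAx$ in $\mathcal F$ such that:*

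1. *$A$ has at least $\lfloor c_1n\rfloor$ eigenvalues that are at most $-1/(3\sigma)$;*
2. *the origin is trapping for every stepsize in $\mathcal I$;*
3. *for each such stepsize and a standard Gaussian $x^{(0)}$, with probability at least $1-4e^{-c_1n}$, Algorithm 1 never backtracks and converges R-linearly to the origin.*

*Proof.* Assume that $\sigma=1$, and take $B$ and $M$ from Lemma 3. The matrix $B$ is invertible, since $M$ fixes its kernel. Choose a norm and $\varrho<1$ with $\|M\|<\varrho$ in the induced operator norm. Then choose $\alpha\in(0,\theta/4)$ with $(1-\alpha)^N>\varrho$. On a small interval $\mathcal I\subset(0,2)$ around $1$, the sweep with stepsize $\sigma'$ still has norm less than $\varrho$, and $(1-\sigma'\alpha)^N>\varrho$.

Since $n\ge2m$, there is a partition in which each of the first $m_0$ blocks has at least $\lfloor n/6\rfloor$ coordinates. Let $c_1\le1/200$ be specified below. We take for $A$ the direct sum of $\lfloor c_1n\rfloor$ copies of $B$ and of $\alpha I$, where each copy of $B$ uses one coordinate in each of the first $m_0$ blocks. Then $f\in\mathcal F$ and part 1 holds.

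Let $y$ collect the initial coordinates belonging to the copies of $B$. For $i\le m_0$, let $w_i$ collect the other initial coordinates of block $i$. For large $n$, each $w_i$ has at least $n/10$ entries.

Consider the sequence obtained with $\lambda=1$ throughout. It converges R-linearly to zero, and its norm is bounded by a constant times $\|x^{(0)}\|$. At an inner step of sweep $k$ on block $i\le m_0$, split the block gradient into the part $g'$ belonging to the copies of $B$ and the remainder $g''$. Then

$$\|g'\|\le C\varrho^k\|y\|,\qquad\|g''\|\ge\alpha\varrho^{k+1}\|w_i\|,$$

with $C$ independent of $n$, $m$ and $\sigma'$. Since $\sigma'<2$ and $\alpha<\theta/4$, test (1) is passed whenever $4L\|g'\|^2\le\theta\|g''\|^2$. On the other blocks it is always passed. Hence there is $c_0>0$, independent of $n$, $m$ and $\sigma'$, such that Algorithm 1 generates this sequence from every point of the open cone

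$$\|y\|<c_0\min_{i\le m_0}\|w_i\|.\tag{9}$$

This proves part 2.

Set $c_1=\min\{1/200,c_0^2/240\}$. A chi-squared variable $X$ with $d$ degrees of freedom satisfies $\mathbb Ee^{X/4}=2^{d/2}$ and $\mathbb Ee^{-X/2}=2^{-d/2}$. Markov's inequality gives

$$\mathbb P(\|y\|^2\ge12c_1n)\le2^{3c_1n/2}e^{-3c_1n}\le e^{-c_1n},$$

$$\mathbb P(\|w_i\|^2\le n/20)\le e^{n/40}2^{-n/20}\le e^{-c_1n}.$$

There are at most four such events, and (9) holds outside their union. ∎

*Remarks.*

(a) No backtracking occurs in Theorem 3. The modified Armijo rule of [6], applied blockwise, therefore produces the same iterates.

(b) The quadratics in Theorems 2 and 3 are unbounded below, but this plays no role. The origin remains trapping for the method of [2] on any compact box containing it in its interior, since the projections are inactive nearby.

(c) For $N=1$, Lemma 3 needs three blocks. With two blocks and unit steps, the symmetric matrix

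$$(z^2-1)I+\begin{pmatrix}A_{11}&zA_{12}\\ zA_{21}&A_{22}\end{pmatrix}$$

equals $A$ at $z=1$ and is positive definite for large $z$. If $A$ has a negative eigenvalue, this matrix has a null vector $(v_1,v_2)\neq0$ for some $z>1$. Then $(v_1,zv_2)$ is an eigenvector of the sweep with eigenvalue $z^2>1$. This is the classical symmetrization for consistently ordered matrices [13].

Combining the three theorems gives the main result.

**Theorem 4.** *Fix $\sigma,L>0$, $\Lambda\ge3L$, $\beta,\delta\in(0,1)$ and $N\ge1$. There are positive constants $C_1,C_2,n_0$, depending only on these parameters, such that:*

1. *if $\sigma L\le2(1-\beta)$, then $\Gamma(n,m)=0$ for all $n\ge m\ge1$;*
2. *if $2(1-\beta)<\sigma L<2$, then $C_1m\le\Gamma(n,m)\le C_2m$ for all $m\ge2$ and $n\ge2m$;*
3. *if $\sigma L>2$, then $C_1n\le\Gamma(n,m)\le C_2n$ for all $m\ge m_0$ and $n\ge\max\{2m,n_0\}$.*

*Proof.* In the first case $K=1$, so (2) holds at every stationary point whose Hessian has a negative eigenvalue.

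Every Hessian of a function in $\mathcal F$ has norm at most $\bar L=L+2\Lambda$. This gives the upper bound in the third case, and Theorem 3 gives the lower bound.

In the second case, concavity yields $\log(1+c_*\gamma)\ge(\gamma/\bar L)\log(1+c_*\bar L)$ for $0\le\gamma\le\bar L$. Theorem 1 then implies

$$\Gamma(n,m)\le\frac{2N\bar L\log K}{\log(1+c_*\bar L)}\,m.$$

For the lower bound, take the direct sum of $\lfloor m/2\rfloor$ copies of the quadratic from Theorem 2 with $\nu=1$, each on its own pair of consecutive blocks. Put all remaining coordinates in the last block, uncoupled and with curvature $\theta/(2\sigma)$. By (1) and (8), the unit step is always accepted on that block. The added coordinates thus decay, and the copies evolve independently. Taking products of the open sets from Theorem 2 shows that the origin is trapping. The function belongs to $\mathcal F$, and its total negative curvature is a fixed positive multiple of $\lfloor m/2\rfloor$. ∎

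## 5 Conclusions

Consider the Euclidean method of [2] with constant parameters and at least two blocks. On the class $\mathcal F$, trapping strict saddles are excluded in all dimensions exactly when $\sigma L\le2(1-\beta)$, which is the range where the linesearch never acts. For larger stepsizes with $\sigma L<2$, a weaker second order guarantee survives: the total negative curvature of a trapping point is at most proportional to the number of blocks, and this order is attained. For $\sigma L>2$ and at least three blocks, the trivial bound of order $n$ is optimal.

The order of $\Gamma(n,m)$ remains open for $\sigma L=2$, and for two blocks with odd $N$ and $\sigma L>2$. We have not optimized the dependence of the constants on $\beta$, $\delta$ and $N$, and Theorem 1 has not been extended to the non-Euclidean metrics of [2].
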